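# A Maximum Principle for PriPL-Tree: A Short Proof of Its Error Bound under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

PriPL-Tree, due to Wang, Ye, Hu and Meng, answers range queries under Local Differential Privacy (LDP). Its main theorem bounds the variance of every node after two refinement steps, weighted averaging and frequency consistency. The existing proof expands covariances and propagates them through the layers of the tree. We replace this calculation with a deterministic maximum principle: when the input to the consistency step is perturbed, the change in any output is at most the difference between the perturbations at two sibling nodes. Together with convexity of the square, this gives all three bounds of the theorem. The proof needs no covariance calculation, variance recursion or independence between nodes. It also gives a sharper bound for trees of small fan-out.

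## 1 Introduction

Under LDP, a data collector commonly answers range queries from a tree of noisy interval frequencies. Raw estimates can be negative, and children need not sum to their parent. PriPL-Tree [1] repairs them with an upward averaging pass followed by a downward projection pass.

Suppose the tree has at most $K$ leaves and is estimated from $(1-\alpha)N$ users with privacy budget $\epsilon$. Theorem 3.1 of [1] states that each node has variance $O\big(\frac{\log K}{(1-\alpha)N\epsilon^2}\big)$ after the first pass, and that the second pass multiplies this bound by at most $O(K)$.

The second pass is the difficult one. It clips a random set of nodes to zero, and it combines each node with a parent estimate that already depends on that node. We avoid both issues by comparing two runs of the pass on fixed inputs and taking expectations only at the end.

This paper offers the following.

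- **A Maximum Principle.** The consistency step amplifies perturbations by at most a factor of two in the maximum norm, whatever the height or fan-out.
- **A Short Proof.** The full theorem follows from this principle and one convexity inequality, with explicit constants and arbitrary correlations between nodes.
- **A Sharper Bound.** For fan-out at most $B$, the same proof replaces the factor $K$ by $B\log K$.

Section 2 describes the estimator and the existing analysis. Section 3 states the theorem and the principle, and Section 4 extends them. Sections 5 and 6 discuss related work and conclude. The complete proof is in Appendix A.2.

## 2 Preliminaries

### 2.1 Local Differential Privacy (LDP)

PriPL-Tree uses two $\epsilon$-LDP mechanisms.

**Optimized Unary Encoding (OUE)** [2] estimates a frequency without bias from $n$ users. As in [1], we use its standard variance formula

$$\frac{4e^\epsilon}{n(e^\epsilon-1)^2}=\frac{1}{n\sinh^2(\epsilon/2)}\le\frac{4}{n\epsilon^2}.\tag{1}$$

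Appendix A.1 accounts for the terms that this formula customarily omits.

**Square Wave (SW)** [3] estimates a histogram. We use no accuracy guarantee for it, so its estimates may be biased and correlated.

### 2.2 Problem Definition

**Tree.** Fix $K\ge2$ and let $h=\lceil\log_2K\rceil$. A PriPL-Tree is obtained from a balanced binary tree with at most $K$ leaves by deleting some internal nodes and attaching their children to their parents. It therefore has height at most $h$ and fewer than $2K$ nodes. Node $k$ represents an interval with true frequency $f_k$. As in [1], the tree is regarded as given, and every estimate at the root is the constant $1$.

**User Allocation.** Of the $N$ users, $\alpha N$ run SW, which yields an estimate $\hat f_k$ at each leaf. The other $N'=(1-\alpha)N$ users are passed to every child of the root. We assume $N'\ge h$, so that every node receives a user.

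Let $h_k$ be the number of nodes on a longest downward path starting at $k$. A non-root node that inherits $u_k$ users keeps $\lceil u_k/h_k\rceil$ of them at random and passes the rest to each child. The users it keeps produce an OUE estimate $\bar f_k$.

**Weighted Averaging.** This pass runs upward. Each non-root node has a second estimate $g_k$, equal to $\hat f_k$ at a leaf and to $\sum_{c\in\mathrm{child}(k)}\dot f_c$ otherwise. With $v_k=\operatorname{Var}(\bar f_k)>0$ and $w_k=\operatorname{Var}(g_k)$, set

$$\dot f_k=\frac{w_k\,\bar f_k+v_k\,g_k}{v_k+w_k}.\tag{2}$$

**Frequency Consistency.** This pass runs downward. For a real vector $x$ indexed by the non-root nodes, define $y=\Phi(x)$ as follows. Set $y_{\rm root}=1$. Once $y_p$ is known, the values at the children of $p$ are the unique solution of

$$\min\sum_{c\in\mathrm{child}(p)}(y_c-x_c)^2\quad\text{s.t.}\quad\sum_{c\in\mathrm{child}(p)}y_c=y_p,\quad y_c\ge0.\tag{3}$$

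The released frequencies are $\tilde f=\Phi(\dot f)$. The task is to bound $\operatorname{Var}(\dot f_k)$ and $\operatorname{Var}(\tilde f_k)$.

### 2.3 Existing Analysis

The only earlier proof we know is in [1, Appendix C.1]. For averaging, it treats leaves and non-leaves separately, compares the variances of parents and children, and takes sibling estimates to be independent.

For consistency, it splits the children into a clipped set $D_0$ and a positive set $D_+$. It expands the solution on $D_+$ into five variance and covariance terms, discards one covariance, and bounds another by Cauchy–Schwarz. Iterating loses a factor of up to two per layer, which produces the factor $K$.

### 2.4 Observations and Challenges

**(1) Dependent Siblings.** All leaves draw on the same SW histogram, so sibling estimates need not be independent.

**(2) Random Clipping.** The expansion in [1] treats $D_+$ as fixed, although it depends on the noise. Non-expansiveness of a projection does not settle the matter directly either, because the feasible set in (3) moves with the noisy parent.

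Our proof allows for both effects.

## 3 A Maximum Principle for PriPL-Tree

### 3.1 Design Rationale

Run the consistency step on two inputs, and follow the difference between the outputs down from the root, where it is zero. A positive difference can grow from a parent to a child only if some sibling has a negative difference. Mass has then moved between two siblings. Optimality in (3) limits this movement in terms of the inputs at those two siblings alone, so nothing accumulates across layers.

### 3.2 Error Analysis

The following is Theorem 3.1 of [1] with explicit constants.

**Theorem 3.1.** *Let $V=\dfrac{8\lceil\log_2K\rceil}{(1-\alpha)N\epsilon^2}$. Every node $k$ of a PriPL-Tree with at most $K$ leaves satisfies*

$$\operatorname{Var}(\dot f_k)\le2V\le\frac{3K}{K+1}V\qquad\text{and}\qquad\operatorname{Var}(\tilde f_k)\le8KV.$$

*In particular, weighted averaging gives variance $O\big(\frac{\log K}{(1-\alpha)N\epsilon^2}\big)$ at leaves and $O\big(\frac{K\log K}{(1-\alpha)(K+1)N\epsilon^2}\big)$ at non-leaves. Frequency consistency gives variance $O\big(\frac{K\log K}{(1-\alpha)N\epsilon^2}\big)$ at every node.*

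The last bound rests on a deterministic lemma.

**Lemma 3.2 (Maximum Principle).** *For any inputs $x,x'$, let $e=x-x'$ and $\delta=\Phi(x)-\Phi(x')$. If $\delta_k\ne0$, there are distinct siblings $c,s$, with $c$ on the path from the root to $k$, such that*

$$|\delta_k|\le|e_c-e_s|.$$

## 4 Extension to Sharper Bounds

The proof in Appendix A.2 has three further consequences.

**Small Fan-out.** Suppose every node has at most $B$ children. The nodes $c,s$ in Lemma 3.2 are children of a proper ancestor of $k$, so the sum in (6) can be restricted to a fixed set of at most $Bh$ nodes. Hence

$$\operatorname{Var}(\tilde f_k)\le4BhV=O\left(\frac{B\log^2K}{(1-\alpha)N\epsilon^2}\right).$$

**Maximum Error.** The true frequencies are non-negative and consistent, so $\Phi(f)=f$. Lemma 3.2 with $x=\dot f$ and $x'=f$ gives

$$\max_k|\tilde f_k-f_k|\le2\max_k|\dot f_k-f_k|.\tag{4}$$

This holds for every outcome of the noise and every choice of averaging weights.

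**Mean Square Error.** Since SW is biased, "error variance" in [1] can also be read as mean square error, with $v_k=\mathbb E(\bar f_k-f_k)^2$ and $w_k=\mathbb E(g_k-f_k)^2$ in (2). The bounds of Theorem 3.1 then hold for $\mathbb E(\dot f_k-f_k)^2$ and $\mathbb E(\tilde f_k-f_k)^2$. To see this, center every estimate at $f_k$ in Step 2 of the proof, and take $x'=f$ in Step 3.

## 5 Related Work

**Linear Consistency on Trees.** The two-pass scheme originates with Hay et al. [4]. Lebeda, Pagh and Sejer [5] calibrate a top-down Gaussian mechanism so that all nodes have the same variance. These estimators are linear and do not enforce non-negativity.

**Non-negative Consistency.** A single instance of (3) is the Norm-Sub method studied by Wang et al. [6]. Zhu, Van Hentenryck and Fioretto [7] study the bias of such projections.

The closest result we know to Lemma 3.2 is the analysis of InfTDA by Boninsegna and Silvestri [8]; see also [9, Eq. (7)]. They too bound a non-negative top-down pass deterministically. Their pass minimizes Chebyshev distance, and their bound is twice the *sum* over layers of the largest input error. For the Euclidean pass, (4) has a *maximum* over layers in place of this sum.

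**Standard Tools.** Inequality (5) below is the usual optimality condition for projection onto a simplex; see [10]. The convexity bound in Step 2 is a scalar case of covariance intersection [11]. Bounding a variance by comparison with the value at the mean input, as in Step 3, is also standard. All three are derived where they are used.

## 6 Conclusion

The error theorem for PriPL-Tree follows from convexity of the square and a comparison of two siblings. The comparison also shows that the non-negative consistency step at most doubles the maximum error, on a tree of any shape.

## Appendix A: Proof and Analysis of Theorem 3.1

### A.1 Analysis

These remarks relate our statement to that of [1]. The proof does not depend on them.

**The Factor $K/(K+1)$.** This factor lies in $[2/3,1)$ and does not affect the asymptotic bound. Under the independence assumed in [1], the exact constant also follows. In that case $\operatorname{Var}(\dot f_k)=v_kw_k/(v_k+w_k)\le V$ at every non-root node. Thus $w_k\le KV$ at non-leaves, and monotonicity in $v_k$ and $w_k$ gives $\operatorname{Var}(\dot f_k)\le\frac{K}{K+1}V$.

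**The OUE Formula.** Formula (1) omits sampling and frequency-dependent terms. An OUE estimate averages $n$ terms, each taking two values at distance $2\coth(\epsilon/2)$. These terms are independent for i.i.d. users, and non-positively correlated for users sampled without replacement. The exact variance is therefore at most $\coth^2(\epsilon/2)/n\le(1+4/\epsilon^2)/n$. Keeping the omitted terms multiplies $V$ by at most $1+\epsilon^2/4$ and changes nothing else.

**The Weights.** Like the proof in [1], ours concerns the exact weights (2). It does not analyze the estimated weights of [1, Appendix C.2], although Lemma 3.2 and (4) apply to them as well.

### A.2 Proof

**Proof of Lemma 3.2.** Write $y=\Phi(x)$ and $y'=\Phi(x')$. For distinct siblings $c,s$,

$$y_c>0\quad\Longrightarrow\quad y_c-y_s\le x_c-x_s.\tag{5}$$

Indeed, moving a small mass $t>0$ from $c$ to $s$ is feasible in (3). It changes the objective by $2t\big((x_c-x_s)-(y_c-y_s)\big)+2t^2$, which must be non-negative. The same implication holds for $x',y'$.

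By symmetry, assume $\delta_k>0$. Let $c$ be the first node on the path from the root to $k$ with $\delta_c\ge\delta_k$. Since $\delta_{\rm root}=0$, this node has a parent $p$, and $\delta_p<\delta_c$. But $\delta_p$ is the sum of $\delta$ over the children of $p$, so some sibling $s$ of $c$ has $\delta_s<0$.

Now $y_c>y'_c\ge0$ and $y'_s>y_s\ge0$. Applying (5) to each run gives

$$y_c-y_s\le x_c-x_s,\qquad y'_s-y'_c\le x'_s-x'_c.$$

Adding these, we obtain $\delta_k\le\delta_c-\delta_s\le e_c-e_s$. ∎

**Proof of Theorem 3.1.** The root has variance zero, so let $k$ be any other node.

*Step 1: User allocation.* Put $m=\lfloor N'/h\rfloor\ge N'/(2h)$. The inequality $u_k\ge mh_k$ holds at the children of the root. Whenever it holds at $k$, that node keeps at least $m$ users and passes on $\lfloor u_k(h_k-1)/h_k\rfloor\ge m(h_k-1)$, so it also holds at the children of $k$. Every non-root node therefore keeps at least $m$ users, and (1) gives $v_k\le4/(m\epsilon^2)\le V$.

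*Step 2: Weighted averaging.* Center (2) at its mean and use convexity of the square:

$$\operatorname{Var}(\dot f_k)\le\frac{w_k\operatorname{Var}(\bar f_k)+v_k\operatorname{Var}(g_k)}{v_k+w_k}=\frac{2v_kw_k}{v_k+w_k}\le2V.$$

Since $K\ge2$, this is at most $\frac{3K}{K+1}V$.

*Step 3: Frequency consistency.* Apply Lemma 3.2 with $x=\dot f$ and the constant vector $x'=\mathbb E\dot f$. Whichever siblings it selects, $(e_c-e_s)^2\le2e_c^2+2e_s^2$. Hence, for every outcome,

$$\big(\tilde f_k-\Phi(x')_k\big)^2\le2\sum_{j\ne\mathrm{root}}\big(\dot f_j-\mathbb E\dot f_j\big)^2.\tag{6}$$

A variance is at most the mean square distance from any constant, and the sum has fewer than $2K$ terms. Taking expectations gives

$$\operatorname{Var}(\tilde f_k)\le2\cdot2K\cdot2V=8KV.\qquad∎$$
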